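\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[tbtags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}

\begin{document}
\title{\bf\large\MakeUppercase{Iterative Markovian Fitting: the exact worst-case rate\\and a criterion for uniform convergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

This note concerns Schr\"odinger bridges on a finite set $\X$, $|\X|\ge2$, over a time grid $0=t_0<\dots<t_{N+1}=1$ with $N\ge1$. We write $X_n$ for the state at time $t_n$, and $e=(x,y)$ for a value of the endpoints $(X_0,X_{N+1})$. The data are two positive distributions $\mu,\nu$ on $\X$ and a positive Markov law $q$ on $\X^{N+2}$, called the reference. Let $Q_{i,j}$ be its transition matrix from $t_i$ to $t_j$, and let $K:=Q_{0,N+1}$. The bridge of $q$ with endpoints $e$ has one-time marginals
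\begin{equation}\label{bridge}
q_n(z|e)=Q_{0,n}(x,z)\,Q_{n,N+1}(z,y)/K(x,y),\qquad 1\le n\le N .
\end{equation}
The Schr\"odinger bridge is
\[
p^*:=\arg\min_{p\in\Pi_{N+2}(\mu,\nu)}KL(p\|q),
\]
where $\Pi_{N+2}(\mu,\nu)$ consists of the path laws with $X_0\sim\mu$ and $X_{N+1}\sim\nu$.

A path law is \textbf{reciprocal} if it is a mixture of bridges of $q$. The \textbf{Markov} projection $Mp$ is the Markov chain in which every pair $(X_n,X_{n+1})$ has the same law as under $p$. Iterative Markovian Fitting (IMF) was introduced in \cite{Pel,DSBM}, and its discrete forms in \cite{ASBM,CSBM}. It starts from the reciprocal law $p_0$ whose endpoint law is an arbitrary coupling $\eta$ of $\mu$ and $\nu$, and repeats
\[
p_{k+\frac12}=Mp_k,\qquad p_{k+1}=q(X_1,\dots,X_N|X_0,X_{N+1})\,p_{k+\frac12}(X_0,X_{N+1}).
\]
Put $F_k:=KL(p_k\|p^*)$.

Sokolov and Korotin \cite{SK} proved that
\begin{equation}\label{old}
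F_k\le(1-m^3/4)^{k-1}F_0,\qquad m=\varepsilon_q^{N+2}\varepsilon_\mu\varepsilon_\nu ,
\end{equation}
where $\varepsilon_q,\varepsilon_\mu,\varepsilon_\nu$ are the smallest values of $q(X_1,\dots,X_N|X_0,X_{N+1})$, $\mu$ and $\nu$. Note that $m\le|\X|^{-N(N+2)-2}$ for all data. For diffusions, exponential rates are known under (weak) log-concavity of the marginals and a long time horizon \cite{GCD}. For Sinkhorn's algorithm, in contrast, the kernel alone gives a rate valid for all marginals \cite{FL}. We ask what the best such rate is for IMF. Let $\rho(q)$ be the infimum of all $\rho>0$ with the following property: for every $\mu,\nu$ there is $C$ such that $F_k\le C\rho^kF_0$ for all $\eta$ and $k$. We find \textbf{the exact worst-case value of $\rho(q)$} in terms of mixing coefficients of $q$, and \textbf{a necessary and sufficient condition} for $\rho(q)$ to stay away from $1$.

For a positive matrix $Q$ consider the columnwise form of Hopf's ratio \cite{Hopf},
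\[
\tau(Q):=\max_{x,x',z}\frac{Q(x,z)-Q(x',z)}{Q(x,z)+Q(x',z)}\in[0,1).
\]
Let $a_n:=\tau(Q_{0,n})^2$ and $b_n:=\tau(Q_{n,N+1})^2$ for $1\le n\le N$, and let $a_0=b_{N+1}:=1$, $a_{N+1}=b_0:=0$. By Lemma~\ref{tau}(c) below, $a_n$ is nonincreasing and $b_n$ is nondecreasing. Define
\[
\theta:=\sum_{n=0}^Na_n(b_{n+1}-b_n)=1-\sum_{n=1}^N(a_{n-1}-a_n)(1-b_n),\qquad
\Lambda:=\frac{64}{(1-a_1)(1-b_N)^2}.
\]

\begin{theorem}\label{exact}
For all $\mu,\nu,\eta$,
\[
F_{k+1}\le\theta F_k\quad(k\ge0),\qquad F_k\le3N\Lambda^8\,\theta^{2k-3}F_0\quad(k\ge2).
\]
Conversely, for every $q$ there is a positive Markov reference on four states, with the same $N$, $(a_n)$ and $(b_n)$, for which uniform marginals give $\sup_\eta F_k/F_0\ge\theta^{2k}$ for all $k$. Hence the maximum of $\rho(q)$ over references with given $(a_n)$ and $(b_n)$ equals $\theta^2$.
\end{theorem}

This improves \eqref{old} for all data. Indeed, $1-\tau(Q)^2=4R/(1+R)^2\ge1/R$, where $R$ is the largest ratio of two entries in a column of $Q$. Since $q_1(z|e)\ge\varepsilon_q$, we have $R\le\varepsilon_q^{-1}$ for $Q_{0,1}$, and then $R\le\varepsilon_q^{-2}$ for $Q_{1,N+1}$ by \eqref{bridge}. So $1-\theta\ge(1-a_1)(1-b_1)\ge\varepsilon_q^3\ge m$. Moreover, if $\tau(Q_{n,n+1})\le\tau<1$ for all $n$, then Lemma~\ref{tau}(c) gives $\theta\le(N+1)\tau^{2N}$. This tends to $0$ as $N$ grows, whereas the factor in \eqref{old} tends to $1$.

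The second result needs no bound on ratios of transition probabilities, and no mass common to all bridges. It uses only the overlap of two bridges at a time. Let
\[
\beta_n(e,e'):=\sum_z\sqrt{q_n(z|e)\,q_n(z|e')},\qquad
\beta:=\max_w\min_{e,e'}\sum_{n=1}^Nw_n\beta_n(e,e')\in(0,1],
\]
where $w$ ranges over probability vectors on $\{1,\dots,N\}$.

\begin{theorem}\label{criterion}
For all $\mu,\nu,\eta$ and $k\ge0$,
\[
F_{k+1}\le\Bigl(1-\frac{\beta^2}{252\,(1+\ln(1/\beta))}\Bigr)F_k ,
\]
and $F_{k+1}\le(1-\beta^2/2)F_k$ if $N=1$. Conversely, $\rho(q)\ge1-4N/\ln(1/\beta)$ for every $q$ with $\beta<1$. Hence, for any family of references with a fixed $N$ and state spaces of arbitrary sizes,
\[
\sup\rho(q)<1\quad\Longleftrightarrow\quad\inf\beta>0 .
\]
\end{theorem}

The power $\beta^2$ is optimal: for $N=1$ the four-state references of Theorem~\ref{exact} have $\rho(q)=(1-\beta^2)^2$. We do not know whether the logarithm in the first bound is needed for $N\ge2$. Theorem~\ref{criterion} is an analogue, for the nonlinear IMF map, of the fact that entropy contraction by a Markov kernel is governed by the pairwise overlap of its rows \cite{OP}. Its proof exchanges the endpoints of two independent paths, a device familiar from recombination models \cite{CS}.

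We use the following standard facts; see \cite{Sin,ASBM,CSBM}. The law $p^*$ is Markov and reciprocal, and its endpoint law is $\pi^*(x,y)=\varphi(x)K(x,y)\psi(y)$ with $\varphi,\psi>0$. Every coupling of this form is the optimal one for its own marginals. For reciprocal $p\in\Pi_{N+2}(\mu,\nu)$ and a positive path law $r$,
\begin{align}
KL(p\|r)&=KL(p\|Mp)+KL(Mp\|r)&&\text{if $r$ is Markov},\label{pyth1}\\
KL(p\|r)&=KL(p\|p^*)+KL(p^*\|r)&&\text{if }r=u(X_0)\,q\,v(X_{N+1}).\label{pyth2}
\end{align}
Indeed, $\ln(Mp/r)$ has the same mean under $p$ and $Mp$ in the first case, and $\ln(p^*/r)$ has the same mean under $p$ and $p^*$ in the second. From \eqref{pyth1} and the chain rule,
\begin{equation}\label{drop}
F_k-F_{k+1}=KL(p_k\|p_{k+\frac12})+KL(p_{k+\frac12}\|p_{k+1}).
\end{equation}
For nonnegative vectors put $D(P\|P')=\sum_id(P_i,P'_i)$, where
\begin{equation}\label{taylor}
d(a,b):=a\ln\frac ab-a+b=\int_0^1\frac{(1-s)(a-b)^2}{b+s(a-b)}\,ds .
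\end{equation}
On probability vectors $D=KL\le\chi^2$. By \eqref{taylor}, $\chi^2(P\|P')\le2c\,KL(P\|P')$ whenever $P\le cP'$.

Part (b) of the first lemma is a variant of the contraction bound for locally private channels \cite{AZ}. The passage from $\chi^2$ to $KL$ by integration follows \cite{CRS}.

\begin{lemma}\label{tau}
\emph{(a)} Let $\bar P=\sum_x\alpha_xP_x$ and $\tilde P=\sum_x\tilde\alpha_xP_x>0$ be mixtures of probability vectors $P_x$ with positive weights. If $\max(\tilde\alpha/\alpha)\le\frac{1+\tau}{1-\tau}\min(\tilde\alpha/\alpha)$, then $KL(\bar P\|\tilde P)\le\tau^2\sum_x\alpha_xKL(P_x\|\tilde P)$.

\emph{(b)} Let $W(z|y)=u(z)B(z,y)v(y)$ be a Markov kernel with $u,B,v>0$. Then $KL(PW\|P'W)\le\tau(B)^2KL(P\|P')$ for probability vectors $P$ and $P'>0$.

\emph{(c)} $\tau(AB)\le\tau(A)\tau(B)$ for positive stochastic matrices $A,B$.
\end{lemma}
\begin{proof}
(a) Some multiple $\ell$ of $\tilde\alpha/\alpha$ satisfies $|1-\ell_x|\le\tau$ for all $x$. Put $\xi_x=P_x-\tilde P$. Then $\sum\alpha_x\ell_x\xi_x=0$, so $\bar P-\tilde P=\sum\alpha_x(1-\ell_x)\xi_x$. By the Cauchy--Schwarz inequality, in each coordinate and for $0\le s<1$,
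\[
\frac{(\bar P-\tilde P)^2}{\tilde P+s(\bar P-\tilde P)}
=\frac{\bigl(\sum_x\alpha_x(1-\ell_x)\xi_x\bigr)^2}{\sum_x\alpha_x(\tilde P+s\xi_x)}
\le\tau^2\sum_x\frac{\alpha_x\xi_x^2}{\tilde P+s\xi_x}.
\]
It remains to use \eqref{taylor}.

(b) Let $\tau=\tau(B)$, $\xi=P-P'$, $P_s=P'+s\xi$ for $0\le s<1$, and $J(z,y)=P_s(y)W(z|y)$. Choose $c(y)$ with $|1-c(y)/B(z,y)|\le\tau$ for all $z$. The matrix $J_0=Jc/B$ has rank one and $|J-J_0|\le\tau J$ entrywise. Hence
\[
\Bigl|\sum_{z,y}(J-J_0)(z,y)h(z)f(y)\Bigr|\le\tau\|h\|_{L^2(P_sW)}\|f\|_{L^2(P_s)} .
\]
So the conditional expectation $L^2(P_s)\to L^2(P_sW)$ defined by $J$ is within $\tau$ of a rank-one operator, and its second singular value is at most $\tau$. Its first singular value is $1$ and is attained on constants. Applying the operator to the mean-zero function $\xi/P_s$ gives $\sum(\xi W)^2/(P_sW)\le\tau^2\sum\xi^2/P_s$. Now use \eqref{taylor}.

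(c) Two rows of $A$ can be written as $P\cdot(1\pm\tau(A)h)$, where $P$ is their average, $|h|\le1$ and $\E_Ph=0$. A column of $B$ is a multiple of $1+\tau f$, where $\tau=\tau(B)$ and $|f|\le1$. The corresponding quotient for $AB$ equals $\tau(A)\,\tau\,\E_P[hf]/\E_P[1+\tau f]$. Finally, $\E_P[hf]=\E_P[h(f+\tau)]\le\E_P|f+\tau|\le\E_P[1+\tau f]$.
\end{proof}

\begin{lemma}\label{half}
$KL(Mp\|p^*)\le\theta\,KL(p\|p^*)$ for every reciprocal $p\in\Pi_{N+2}(\mu,\nu)$.
\end{lemma}
\begin{proof}
We compare $p$ with an auxiliary chain $r$ built from its endpoint law $\pi$. For $0\le n\le N+1$, with $Q_{N+1,N+1}$ the identity matrix, put
\[
H_n(x,z)=\sum_yQ_{n,N+1}(z,y)\frac{\pi(x,y)}{K(x,y)},\qquad V_n(z)=\sum_xH_n(x,z).
\]
All these functions are positive, except possibly $H_{N+1}$. For $0\le n\le N$ define the kernels
\[
P_n^x(z'|z)=Q_{n,n+1}(z,z')\frac{H_{n+1}(x,z')}{H_n(x,z)},\qquad
r_n(z'|z)=Q_{n,n+1}(z,z')\frac{V_{n+1}(z')}{V_n(z)} .
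\]
Given $X_0=x$, the law $p$ is Markov with kernels $P_n^x$. Let $r$ be the chain with initial law $\mu$ and kernels $r_n$. It has the form required in \eqref{pyth2}, so $S:=KL(p\|r)\ge KL(p\|p^*)$. By the chain rule, $S=\sum_{n=0}^Nc_n$ and $KL(Mp\|r)=\sum_{n=0}^N\bar c_n$, where
\[
c_n=\E_pKL\bigl(P_n^{X_0}(\cdot|X_n)\,\big\|\,r_n(\cdot|X_n)\bigr),\qquad
\bar c_n=\E_pKL\bigl(p(X_{n+1}|X_n)\,\big\|\,r_n(\cdot|X_n)\bigr).
\]

Clearly $\bar c_0=c_0$. Let $1\le n\le N$ and fix $z$. Both $p(X_{n+1}|X_n=z)$ and $r_n(\cdot|z)$ are mixtures of the vectors $P_n^x(\cdot|z)$. The weights of the first are $p(X_0=x|X_n=z)\propto Q_{0,n}(x,z)H_n(x,z)$, and those of the second are proportional to $H_n(x,z)$. Lemma~\ref{tau}(a) gives $\bar c_n\le a_nc_n$.

Next, $S_n:=c_0+\dots+c_{n-1}$ is the divergence between the laws of $(X_0,\dots,X_n)$ under $p$ and $r$. The ratio of these laws depends only on $(X_0,X_n)$, so
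\[
S_n=\sum_x\mu(x)\,KL\bigl(p(X_n|X_0=x)\,\big\|\,r(X_n|X_0=x)\bigr),\qquad 1\le n\le N+1 .
\]
Both $p$ and $r$ are reciprocal. Thus, given $X_0=x$, the law of $X_n$ is in both cases the image of the law of $X_{N+1}$ under the kernel $y\mapsto q_n(\cdot|x,y)$. By \eqref{bridge} and Lemma~\ref{tau}(b), $S_n\le b_nS$. Now \eqref{pyth1} and summation by parts give
\[
KL(p\|Mp)\ge\sum_{n=1}^N(1-a_n)c_n=\sum_{n=1}^N(a_{n-1}-a_n)(S-S_n)\ge(1-\theta)S .
\]
Since $S\ge KL(p\|p^*)$, the claim follows from \eqref{pyth1} with $r=p^*$.
\end{proof}

To pass from $\theta$ to $\theta^2$ we linearize the iteration. Below, $\E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(p^*)$. Let $\Hs$ be the space of functions $g(X_0,X_{N+1})$ with $\E[g|X_0]=\E[g|X_{N+1}]=0$. It contains $g_k:=p_k/p^*-1$. Put
\[
\Delta_ng:=\E[g|X_n,X_{n+1}]-\E[g|X_n],\qquad Tg:=\sum_{n=0}^N\E[\Delta_ng|X_0,X_{N+1}].
\]
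Each $\Delta_n$ is an orthogonal projection. Hence $T$ is symmetric on functions of the endpoints, and $\langle g,Tg\rangle=\sum_n\|\Delta_ng\|^2$. By the Markov property $T$ maps $u(X_0)+v(X_{N+1})$ to $v(X_{N+1})-\E[v(X_{N+1})|X_0]$. So it preserves the space of such sums, and therefore its orthogonal complement $\Hs$. Let $\lambda=\lambda(q,\mu,\nu)$ be the largest eigenvalue of $T$ on $\Hs$.

\begin{lemma}\label{linear}
We have $\lambda\le\theta$ and, for all $k\ge0$,
\[
1+g_{k+1}\le\Lambda^2,\qquad\|g_{k+1}-Tg_k\|^2\le2N\Lambda^3\lambda\,F_k\|g_k\|^2,\qquad\sup_\eta F_k/F_0\ge\lambda^{2k}.
\]
\end{lemma}
\begin{proof}
For $p=(1+g)p^*$ with $g\in\Hs$, and for values $z,z'$ of $X_n,X_{n+1}$, substitution gives
\begin{equation}\label{trans}
p(z)\bigl(p(z'|z)-p^*(z'|z)\bigr)=p^*(z,z')\,\Delta_ng(z,z').
\end{equation}
Replace $g$ by $sg$ and let $s\to0$. Then $KL(Mp\|p^*)=\frac{s^2}2\langle g,Tg\rangle+o(s^2)$ and $KL(p\|p^*)=\frac{s^2}2\|g\|^2+o(s^2)$. Lemma~\ref{half} gives $\lambda\le\theta$.

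Now let $p=p_k$ and $\bar p=Mp$. For $1\le n\le N+1$ put
\[
\epsilon_n(x,z)=\frac{\bar p(X_0=x|X_n=z)}{p^*(X_0=x|X_n=z)}-1,
\]
so that $\epsilon_{N+1}=g_{k+1}$. Entries in a column of $Q$ differ by a factor of at most $4/(1-\tau(Q)^2)$, and $K(x,y)$ is an average of the column $Q_{n,N+1}(\cdot,y)$. So \eqref{bridge} yields
\begin{equation}\label{harnack}
q_n(z|e)\le\Lambda\,q_n(z|e')\qquad\text{for all }n,z,e,e' .
\end{equation}
Consequently $p(X_0=x|X_1=z)/\mu(x)\in[\Lambda^{-1},\Lambda]$. Under $\bar p$, the law of $X_0$ given $X_n$ is a mixture of the laws $p(X_0|X_1=z)$, so it obeys the same bounds. The same is true for $p^*=Mp^*$. Hence $1+\epsilon_n\le\Lambda^2$, which includes the first inequality.

For $1\le j\le N$, the laws $p$ and $p^*$ have the same conditional law of $X_{j-1}$ given $X_j$ and the endpoints. Also $KL(P\|P')\le D(P\|cP')$ for every $c>0$. By data processing and \eqref{harnack},
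\begin{align*}
KL\bigl(p(X_{j-1}|X_j=z)\,\big\|\,p^*(X_{j-1}|X_j=z)\bigr)
&\le KL\bigl(p(e|X_j=z)\,\big\|\,p^*(e|X_j=z)\bigr)\\
&\le\sum_e\frac{q_j(z|e)}{p(X_j=z)}\,d\bigl(p(e),\pi^*(e)\bigr)\le\Lambda F_k .
\end{align*}
The chain rule for the time reversals of $\bar p$ and $p^*$ now bounds the divergence between $\bar p(X_0|X_n=z)$ and $p^*(X_0|X_n=z)$ by $N\Lambda F_k$, for $1\le n\le N$. Since $1+\epsilon_n\le\Lambda^2$, it follows that $\E[\epsilon_n(X_0,X_n)^2|X_n]\le2N\Lambda^3F_k$.

Replace the kernels of $p^*$ by those of $\bar p$ one at a time, starting at time $0$. By \eqref{trans}, replacing the kernel from $t_n$ to $t_{n+1}$ changes the endpoint law at $(x,y)$ by
\[
\sum_{z,z'}\bar p(X_0=x|X_n=z)\,p^*(z,z')\,\Delta_ng_k(z,z')\,p^*(X_{N+1}=y|X_{n+1}=z').
\]
Summing over $n$ and dividing by $\pi^*$, we get
\[
g_{k+1}-Tg_k=\E\Bigl[\sum_{n=1}^N\epsilon_n(X_0,X_n)\,\Delta_ng_k\Bigm|X_0,X_{N+1}\Bigr].
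\]
The summands are martingale differences under $p^*$, and $X_0$ and $X_{n+1}$ are independent given $X_n$. So the squared norm is at most $2N\Lambda^3F_k\sum_n\|\Delta_ng_k\|^2$, which proves the second inequality.

Finally, take $\eta=(1+sg)\pi^*$, where $0\ne g\in\Hs$ and $Tg=\lambda g$. Since $F_k\le\|g_k\|^2$, induction gives $g_k=s\lambda^kg+O(s^2)$ for each fixed $k$. Thus $F_k/F_0\to\lambda^{2k}$ as $s\to0$.
\end{proof}

\begin{lemma}\label{swap}
For every reciprocal $p\in\Pi_{N+2}(\mu,\nu)$,
\[
KL(p\|p^*)\le252\,\beta^{-2}\bigl(1+\ln(1/\beta)\bigr)KL(p\|Mp).
\]
If $N=1$, then also $\beta^2F_k\le2(F_k-F_{k+1})$.
\end{lemma}
\begin{proof}
Let $\pi$ be the endpoint law of $p$, and let $F=KL(p\|p^*)=KL(\pi\|\pi^*)$. Draw a time index $n$ from an optimal $w$ in the definition of $\beta$, independently of the path. In this proof $z$ denotes a value of the pair $(n,X_n)$ with $w_n>0$, and $W(z|e)$ is its conditional law. Put
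\[
P(e,z)=\pi(e)W(z|e),\qquad\hat P(x,y,z)=\frac{P(x,z)P(y,z)}{P(z)},\qquad\tilde P(e,z)=\hat\pi(e)W(z|e),
\]
where $\hat\pi$ is the $e$-marginal of $\hat P$. Write $P_z$ for the vector $P(\cdot,z)$, and similarly $\hat P_z$, $\tilde P_z$. The number $I:=KL(P\|\hat P)$ is the $w$-average of the conditional mutual informations $I_p(X_0;X_{N+1}|X_n)$. Under $Mp$ the endpoints are independent given $X_n$, so $I\le KL(p\|Mp)$.

Let $W',W''$ be any two mixtures of the laws $W(\cdot|e)$, and let $r$ be a positive probability vector. The Cauchy--Schwarz inequality and the joint concavity of the geometric mean give
\begin{equation}\label{cs}
\sum_z\frac{W'(z)W''(z)}{r(z)}\ge\Bigl(\sum_z\sqrt{W'(z)W''(z)}\Bigr)^2\ge\beta^2 .
\end{equation}
In particular, $\hat\pi(x,y)=\mu(x)\nu(y)\sum_zP(z|x)P(z|y)/P(z)\ge\beta^2\mu(x)\nu(y)$.

\emph{Exchanging endpoints.} For $e=(x,y)$ and $e'=(x',y')$ let $\bar e=(x,y')$ and $\bar e'=(x',y)$. Put $(\sigma G)(e,e')=G(\bar e,\bar e')$, and define
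\[
\Gamma=\pi\otimes\pi,\qquad\Gamma^*=\pi^*\otimes\pi^*,\qquad
\Sigma(e,e')=\Gamma^*(e,e')\,\frac{\hat\pi(\bar e)}{\pi^*(\bar e)}\,\frac{\hat\pi(\bar e')}{\pi^*(\bar e')} .
\]
Under both $\Gamma$ and $\Gamma^*$, each of $\bar e,\bar e'$ has law $\mu\otimes\nu$. So $\ln(\Sigma/\Gamma^*)$ has the same mean under both, and
\begin{equation}\label{twoF}
D(\Gamma\|\Sigma)=2F+D(\Gamma^*\|\Sigma)\ge2F .
\end{equation}
By \eqref{bridge}, for fixed $z$ the product $\pi^*(e)W(z|e)$ is a function of $x$ times a function of $y$. Thus, with $W_z:=W(z|\cdot)$, the function $\Gamma^*\cdot(W_z\otimes W_z)$ is $\sigma$-invariant. Therefore
\begin{equation}\label{factor}
P_z\otimes P_z=\Gamma\cdot(W_z\otimes W_z),\qquad\sigma(\tilde P_z\otimes\tilde P_z)=\Sigma\cdot(W_z\otimes W_z).
\end{equation}
Taking square roots in the same invariance and summing over $z$ gives $\Gamma^*\ge\beta^2\sigma\Gamma^*$. With $h:=\pi/(\mu\otimes\nu)$ and the lower bound on $\hat\pi$, we obtain
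\begin{equation}\label{ratio}
\Gamma(e,e')/\Sigma(e,e')\le\beta^{-6}h(e)h(e').
\end{equation}

\emph{The case $N=1$.} For $p=p_k$ we have $P=p_k$, $\hat P=p_{k+\frac12}$ and $\tilde P=p_{k+1}$. Fix $z$, and let $a=P(z)=\hat P(z)$ and $b=\tilde P(z)$. The function $\hat P_z\otimes\hat P_z$ is $\sigma$-invariant, and the $\bar e$- and $\bar e'$-marginals of $P_z\otimes P_z$ both equal $a\hat P_z$. Inserting $\hat P_z\otimes\hat P_z$ into the logarithm, we find
\[
D\bigl(P_z\otimes P_z\,\big\|\,\sigma(\tilde P_z\otimes\tilde P_z)\bigr)=2a\bigl[D(P_z\|\hat P_z)+D(\hat P_z\|\tilde P_z)\bigr]+(a-b)^2 .
\]
Jensen's inequality in \eqref{taylor} gives $(a-b)^2\le\frac23(a+2b)\,d(a,b)$, and $d(a,b)\le D(\hat P_z\|\tilde P_z)$ by the log-sum inequality. So the right side is at most $4r(z)$ times the square bracket, where $r(z)=(2a+b)/3$ is a probability vector. Divide by $r(z)$ and sum over $z$. By \eqref{factor}, \eqref{cs}, \eqref{twoF} and \eqref{drop}, $2\beta^2F_k\le4(F_k-F_{k+1})$.

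\emph{A Hellinger bound for all $N$.} For fixed $z$ let $u,v,t$ be the entrywise square roots of $P_z,\hat P_z,\tilde P_z$, and let $|\cdot|$ be the Euclidean norm. Since $(\sqrt a-\sqrt b)^2\le d(a,b)$, we have $\sum_z|u-v|^2\le I$ and $\sum_z|u-t|^2\le KL(\pi\|\hat\pi)\le I$. Take the probability vector $r(z)=(|u|^2+|t|^2)/2$. As $|u|=|v|$,
\begin{gather*}
|u\otimes u-v\otimes v|^2=2\bigl(|u|^4-(u\cdot v)^2\bigr)\le2|u|^2|u-v|^2\le4r|u-v|^2,\\
|u\otimes u-t\otimes t|^2\le|u+t|^2|u-t|^2\le4r|u-t|^2 .
\end{gather*}
The map $\sigma$ is an isometry fixing $v\otimes v$. So $|u\otimes u-\sigma(t\otimes t)|\le2\sqrt r\,(2|u-v|+|u-t|)$. Square this, divide by $r$ and sum over $z$. By \eqref{factor}, \eqref{cs} and Minkowski's inequality,
\begin{equation}\label{hell}
\sum_{e,e'}\bigl(\sqrt\Gamma-\sqrt\Sigma\bigr)^2\le36I/\beta^2 .
\end{equation}

\emph{Large values of $h$.} Fix $e=(x,y)$ and let $E=\{z:P(z|x)\le4\beta^{-2}P(z)\}$. Then $P(z\notin E)\le\beta^2/4$. By \eqref{cs},
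\[
\beta\le\sum_z\sqrt{W(z|e)P(z)}\le\sqrt{W(E|e)}+\beta/2 .
\]
Thus $P(e,E)\ge\beta^2\pi(e)/4$, while $\hat P(e,E)\le4\beta^{-2}\mu(x)\nu(y)$. Put $L=44\beta^{-4}$. The log-sum inequality, the bound $d(a,b)\ge a(\ln(a/b)-1)_+$ and $16\exp(1)<44$ give
\[
\sum_zd\bigl(P(e,z),\hat P(e,z)\bigr)\ge\frac{\beta^2}4\,\pi(e)\ln_+\frac{h(e)}L .
\]
Summing over $e$,
\begin{equation}\label{tail}
\sum_e\pi(e)\ln_+\bigl(h(e)/L\bigr)\le4I/\beta^2 .
\end{equation}

\emph{Conclusion.} We use the standard inequality $d(a,b)\le(2+\ln_+(a/b))(\sqrt a-\sqrt b)^2$. It is Taylor's formula at $s=1$ for the function $d(s^2,1)$, whose second derivative is $4+4\ln s$. Where $\Gamma>\Sigma$, we have $(\sqrt\Gamma-\sqrt\Sigma)^2\le\Gamma$ and, by \eqref{ratio},
\[
\ln(\Gamma/\Sigma)\le\ln(L^2\beta^{-6})+\ln_+(h(e)/L)+\ln_+(h(e')/L).
\]
Combining \eqref{twoF}, \eqref{hell} and \eqref{tail}, we arrive at
\[
2F\le\bigl[36\bigl(2+2\ln44+14\ln(1/\beta)\bigr)+8\bigr]\frac I{\beta^2}\le504\bigl(1+\ln(1/\beta)\bigr)\frac I{\beta^2}.\qedhere
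\]
\end{proof}

\begin{lemma}\label{slow}
If $\beta<1$, then $\gamma:=\inf_{\mu,\nu}\bigl(1-\lambda(q,\mu,\nu)\bigr)\le2N/\ln(1/\beta)$.
\end{lemma}
\begin{proof}
Let $\nabla_n=\E[\,\cdot\,|X_0,\dots,X_{n+1}]-\E[\,\cdot\,|X_0,\dots,X_n]$. By the Markov property, the range of $\Delta_n$ lies in that of $\nabla_n$, and the orthogonal projection $\nabla_n-\Delta_n$ annihilates all functions $u(X_0,X_n)$ and $v(X_n,X_{N+1})$. Also $\nabla_0=\Delta_0$, and $\|g\|^2=\sum_{n=0}^N\|\nabla_ng\|^2$ for $g\in\Hs$. Hence
\begin{equation}\label{gap}
(1-\lambda)\|g\|^2\le\sum_{n=1}^N\|(\nabla_n-\Delta_n)g\|^2\le\sum_{n=1}^N\min_{u,v}\|g-u(X_0,X_n)-v(X_n,X_{N+1})\|^2 .
\end{equation}

Fix a square $\square=\{x_+,x_-\}\times\{y_+,y_-\}$ of four distinct pairs, indexed by signs $i,j=\pm1$. Let $\omega(x,y)=c(x)c'(y)/K(x,y)$ on $\square$, with arbitrary $c,c'>0$. Let $\pi^\circ$ be the probability on $\square$ proportional to $1/\omega$. It is a limit of positive couplings $\pi^*=\varphi K\psi$, each optimal for its own marginals. For these we use \eqref{gap} with $g(x_i,y_j)=ij/\pi^*(x_i,y_j)$ and $g=0$ off $\square$; this function lies in $\Hs$. In the limit, $\|g\|^2$ and $\sum_{i,j}ij\,g(x_i,y_j)$ both equal $G:=\sum_\square1/\pi^\circ$. On $\square$, the sums $u(x)+v(y)$ form the hyperplane $\{f:\sum_{i,j} ij\,f(x_i,y_j)=0\}$. With weights $\pi^\circ(e)q_n(z|e)$, the squared distance from $g$ to this hyperplane is $G^2/\sum_\square(\pi^\circ(e)q_n(z|e))^{-1}$. Insert the limiting minimizers $u,v$, extended by zero, into \eqref{gap} and pass to the limit. This gives
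\begin{equation}\label{harm}
\gamma\le\sum_{n=1}^N\sum_z\frac{\sum_{e\in\square}\omega(e)}{\sum_{e\in\square}\omega(e)/q_n(z|e)} .
\end{equation}

Taking $w$ uniform in the definition of $\beta$, we find $e,e'$ with $\sum_n\beta_n(e,e')\le N\beta$. They are distinct because $\beta<1$. If they share a coordinate, complete them to a square and let $\omega$ tend to the indicator of $\{e,e'\}$. The harmonic mean does not exceed the geometric mean, so \eqref{harm} gives $\gamma\le N\beta\le2N/\ln(1/\beta)$.

Otherwise write $e=(x_+,y_+)$ and $e'=(x_-,y_-)$, and let $\bar e,\bar e'$ be the other two corners. Define $\kappa>0$ by $\kappa^2=K(e)K(e')/(K(\bar e)K(\bar e'))$. For every real $s$ the choice
\[
\omega(e)=\exp(2s),\qquad\omega(e')=\exp(-2s),\qquad\omega(\bar e)=\omega(\bar e')=\kappa
\]
is admissible. By \eqref{bridge} the $2\times2$ matrix $\omega/q_n(z|\cdot)$ has rank one. So its entries are
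\[
\bigl(q_n(z|e)q_n(z|e')\bigr)^{-1/2}\exp\bigl(i(s-s_{n,z})+j(s-s'_{n,z})\bigr),
\]
where $s_{n,z},s'_{n,z}$ do not depend on $s$. Equating the products along the two diagonals also gives $\kappa\beta_n(e,e')=\beta_n(\bar e,\bar e')\le1$. Now \eqref{harm} reads
\[
\gamma\le\frac{\cosh2s+\kappa}2\sum_{n,z}\frac{\sqrt{q_n(z|e)q_n(z|e')}}{\cosh(s-s_{n,z})\cosh(s-s'_{n,z})} .
\]
Integrate over $|s|\le\frac12\ln(1/\beta)$, where $\cosh2s\le1/\beta$. By the Cauchy--Schwarz inequality and $\int_{\mathbb R}\cosh^{-2}=2$, we get $\gamma\ln(1/\beta)\le(1/\beta+\kappa)\sum_n\beta_n(e,e')\le2N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
Data processing and Lemma~\ref{half} give $F_{k+1}\le KL(Mp_k\|p^*)\le\theta F_k$. For the second bound we may assume $\theta>0$. By Lemma~\ref{linear}, $F_1\le2\ln\Lambda\le\Lambda/2$, and so $F_k\le\theta^{k-1}\Lambda/2$. The same lemma then gives, for $k\ge1$,
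\[
\|g_k\|^2\le2\Lambda^2F_k,\qquad\|g_{k+1}\|\le\theta(1+\delta_k)\|g_k\|,\qquad\delta_k:=(N\Lambda^4\theta^{k-2})^{1/2}.
\]
Let $j$ be the least integer with $N\Lambda^6\theta^{j-2}\le1$. Then $j\ge3$ and $\theta^{-j}\le N\Lambda^6\theta^{-3}$. Since $1-\theta\ge(1-a_1)(1-b_1)\ge64/\Lambda$, we have $1-\sqrt\theta\ge32/\Lambda$, and hence $\sum_{k\ge j}\delta_k\le1/32$. For $k\ge j$ it follows that
\[
F_k\le\|g_k\|^2\le\exp(1/16)\,\theta^{2(k-j)}\cdot2\Lambda^2\theta^jF_0\le3\Lambda^2\theta^{2k-j}F_0 .
\]
For $k<j$ we have $F_k\le\theta^kF_0\le\theta^{2k-j}F_0$. In both cases $F_k\le3N\Lambda^8\theta^{2k-3}F_0$.

For the converse take $\X=\{\pm1\}^2$ and $X_n=(U_n,V_n)$, where $U$ and $V$ are independent symmetric two-state chains with uniform marginals and
\[
\E[U_nU_{n+1}]=\sqrt{a_{n+1}/a_n},\qquad\E[V_nV_{n+1}]=\sqrt{b_n/b_{n+1}},\qquad0\le n\le N,
\]
with $0/0:=0$. These correlations are less than $1$ by Lemma~\ref{tau}(c), so the reference is positive. The first step of $V$ and the last step of $U$ have correlation $0$. Therefore $X_0$ and $X_{N+1}$ are independent, and for $1\le n\le N$ the probabilities of going from $(u,v)$ to $(u',v')$ are
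\[
Q_{0,n}=\tfrac14\bigl(1+\sqrt{a_n}\,uu'\bigr),\qquad Q_{n,N+1}=\tfrac14\bigl(1+\sqrt{b_n}\,vv'\bigr).
\]
So this reference has the prescribed coefficients, and for uniform $\mu,\nu$ it equals $p^*$. The function $g=U_0V_{N+1}$ is a unit vector in $\Hs$, with
\[
\E[g|X_n,X_{n+1}]=\sqrt{a_nb_{n+1}}\,U_nV_{n+1},\qquad\E[g|X_n]=\sqrt{a_nb_n}\,U_nV_n .
\]
Thus $\lambda\ge\sum_n\|\Delta_ng\|^2=\sum_na_n(b_{n+1}-b_n)=\theta$, and Lemma~\ref{linear} gives $\sup_\eta F_k/F_0\ge\theta^{2k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{criterion}]
Both contraction bounds follow from Lemma~\ref{swap} and \eqref{drop}. By Lemmas~\ref{linear} and~\ref{slow},
\[
\rho(q)\ge\sup_{\mu,\nu}\lambda^2\ge1-2\gamma\ge1-4N/\ln(1/\beta).
\]
Together these bounds give the equivalence. It remains to justify the remark on the power $\beta^2$. In the four-state example with $N=1$, the coordinates $U_1$ and $V_1$ are independent given the endpoints, with means $\sqrt{a_1}\,U_0$ and $\sqrt{b_1}\,V_2$. Hence $\beta^2=(1-a_1)(1-b_1)=1-\theta$, and $\rho(q)=\theta^2=(1-\beta^2)^2$.
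\end{proof}

\end{document}
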